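# Kolmogorov–Szegő Bounds for Innovation Variances in Longitudinal Studies with Random Visit Times

Claude

*Autonomous unpublished manuscript*

**Summary.** For a stationary process observed on a regular grid, the Kolmogorov–Szegő formula expresses the log-innovation variance through the spectral density. We obtain a counterpart for irregular visits. The response is any mean-square continuous stationary Gaussian process, with or without white measurement error. The visits are independent of it, have rate $\lambda$, and are either Poisson or placed uniformly within scheduled windows. The mean log-innovation variance is at most an explicit functional of the spectral density. For each $0<\epsilon\le1/2$, it is at least a weighted average of the same functional at the rates $(1\pm\epsilon)\lambda$, less $4\log(1/\epsilon)+10$. The spectrum needs no regularity, and a term of order $\log(1/\epsilon)$ is unavoidable. For Poisson visits we also bound, from both sides, the mean logarithm of the diagonal of the precision matrix. The main tool is a new lower bound for the expected log-determinant of a rectangular Fourier matrix with random nodes and arbitrary frequencies.

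**Keywords:** Innovation variance; Kolmogorov–Szegő formula; Longitudinal studies; Maximum entropy sampling; Modified Cholesky decomposition; Random Vandermonde matrix.

## 1 Introduction

The modified Cholesky decomposition replaces a covariance matrix by autoregressive coefficients and log-innovation variances, which can be modelled without constraints (Pourahmadi, 1999). Pan, Ye and Li (2009) made this approach nonparametric for unbalanced data. They took the log-innovation variance to be a bounded smooth function of time, let the visits arise from a counting process, and developed their theory for stationary responses. This raises a basic question. For an actual stationary process seen at irregular times, how large is the log-innovation variance, and when is its mean finite? On a regular grid the answer is the Kolmogorov–Szegő formula (see Pourahmadi, 2001). At irregular times the covariance matrix is not Toeplitz, and that theory does not apply.

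Several literatures come close. Shapiro and Silverman (1960) showed that Poisson sampling removes aliasing when the aim is to identify the spectrum. Completeness of random exponentials on an interval was studied by Seip and Ulanovskii (1997) and Ghosh (2015), and Bertolini *et al.* (2026) treat completeness on general measurable sets. Such results are qualitative and do not bound the size of a prediction error. Tulino *et al.* (2007) studied log-determinants for a grid with noisy, independently missing observations. For random Vandermonde matrices, Ryan and Debbah (2009) found the limiting moments. Tucci and Whiting (2014) computed the expected log-determinant in the square case with consecutive exponents, and found limiting moments for general exponents. Upper bounds on expected log-determinants follow from Jensen's inequality, as in Seeger *et al.* (2008). We know of no matching lower bound for a general spectrum. The obstacle is that clusters of visits produce very small eigenvalues, which moments do not control.

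In this paper we prove such a lower bound, with absolute constants, for every spectrum. It determines the mean log-innovation variance up to an explicit error. It also shows that random visits nearly solve the maximum entropy design problem of Shewry and Wynn (1987) among stationary schedules, without knowledge of the covariance. The proof applies recursive residuals (Brown *et al.*, 1975) to a Fourier matrix and bounds each residual by Jensen's formula, a device going back to Mahler (1960) and Herman (1983). The new ingredients are the recursion that results and its solution.

Section 2 sets out the model, and Section 3 gives two finite-dimensional inequalities. The main theorems are in Section 4, examples in Section 5 and limitations in Section 6. The Appendices contain the proofs.

## 2 Models for covariance structures and visit times

Consider one subject, and subtract the mean curve. The measurement at time $t_j$ is $y_j=X(t_j)+e_j$. Here $X$ is a centred stationary Gaussian process with covariance function
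$$\gamma(t)=\int e^{2\pi i\omega t}\mu(d\omega),\qquad \mu(d\omega)=f(\omega)\,d\omega+\mu_s(d\omega),$$
where $\mu$ is finite and $\mu_s$ is its singular part. The $e_j$ are independent $N(0,\tau^2)$ errors, independent of $X$, with $\tau\ge0$ and $\gamma(0)+\tau^2>0$. Let $\ell\in[0,\infty]$ be the Lebesgue measure of $\{f>0\}$.

The visits form a simple stationary point process of rate $\lambda\in(0,\infty)$, independent of $X$ and the errors. Let $\Sigma_L$ be the covariance matrix, given the times, of the measurements in $[0,L]$. Its determinant is the product of the innovation variances $\sigma_j^2=\operatorname{var}(y_j\mid y_1,\dots,y_{j-1})$.

Write $E^0$ for the Palm expectation, that is, expectation seen from a typical visit. Let $\sigma^2_{(t)}$ be the variance of the measurement at that visit given those in the preceding $t$ time units. It decreases to a limit $\sigma^2$ as $t\to\infty$. Our object is the *mean log-innovation variance* $q=E^0\log\sigma^2\in[-\infty,\infty)$. Campbell's formula (Last and Penrose, 2017) and monotone convergence give
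$$E\log\det\Sigma_L=\lambda\int_0^LE^0\log\sigma^2_{(t)}\,dt,\qquad q=\lim_{L\to\infty}\frac{E\log\det\Sigma_L}{\lambda L}=\inf_{L>0}\frac{E\log\det\Sigma_L}{\lambda L}.\tag{2.1}$$
Thus $q$ is also the long-run contribution per visit of the determinant term in the Gaussian likelihood.

For $x>0$ define
$$K(x)=\inf_{s>\tau^2}\left\{\log s+\frac1x\int\log\left(1+\frac{xf(\omega)}s\right)d\omega\right\},\qquad H(x)=xK(x),\tag{2.2}$$
and
$$s(x)=\inf\left\{s>\tau^2:\int\frac{f(\omega)}{s+xf(\omega)}\,d\omega\le1\right\}.$$
Both $K$ and $s$ are nonincreasing. We have $s(x)>0$ exactly when $\tau>0$ or $\ell>x$. In that case differentiation shows that the infimum in (2.2) is the value at $s(x)$, so $K(x)$ is finite. If $\tau=0$ and $\ell<x$, letting $s\downarrow0$ gives $K(x)=-\infty$. For $\tau=0$, the equation defining $s(x)$ also arises in Sollich's (1999) approximation to Gaussian process learning curves.

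For a grid of spacing $1/\lambda$, the Kolmogorov–Szegő formula reads
$$q=\frac1\lambda\int_{-\lambda/2}^{\lambda/2}\log\Big\{\tau^2+\lambda\sum_{a\in\mathbb Z}f(\omega+a\lambda)\Big\}d\omega.\tag{2.3}$$
If $f$ vanishes outside $[-\lambda/2,\lambda/2]$, this equals $K(\lambda)$. So $K$ extends the classical formula for an unaliased spectrum.

## 3 Log-determinants of random Fourier matrices

In this section $z_1,z_2,\dots$ are independent and uniform on the unit circle.

### 3.1 Equal weights

**Proposition 3.1.** *Let $a_1<a_2<\cdots$ be integers and $n\ge p\ge1$. Let $M$ be the $n\times p$ matrix with entries $M_{ij}=z_i^{a_j}$ (type I), or the one with entries $M_{ij}=z_j^{a_i}$ (type II). Then*
$$E\log\det(M^*M)\ge p\log\frac{(n-p+1)^2}{2e(n+1)}.$$

*Proof.* See Appendix A.

Hadamard's inequality gives $\log\det(M^*M)\le p\log n$. The two bounds differ by $O(p)$ whenever $p/n$ stays below one, uniformly in the exponents. In contrast, the square Vandermonde matrix has $E\log\det(M^*M)=0$, which falls short of Hadamard's bound by $n\log n$.

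### 3.2 Unequal weights

For summable nonnegative weights $w=(w_a)_{a\in\mathbb Z}$, let $\Gamma^w$ be the $k\times k$ matrix with entries $\sum_aw_az_i^a\bar z_j^a$.

**Proposition 3.2.** *Let $\theta>0$, and let $g\ge1$ and $k\ge3g$ be integers with $\sum_a\min(1,w_a/\theta)>k+g$. Let $B(n)$ be the sum of the $n$ largest of the numbers $\log^+(w_a/\theta)$. Then*
$$E\log\det\Gamma^w\ge k\log\theta+\tfrac12\{B(k-3g)+B(k+3g)\}+c(k,g),$$
*where*
$$c(k,g)=(k-g)\log\frac{g^2}{2e(k+1)}+k\log\frac{g^2}{2e(k+g+1)}-(k-g)\log\frac{k(k+g)}{k-g}.$$

*Proof.* See Appendix A.

## 4 Asymptotic properties

We consider two visit schemes within the model of Section 2.

(P) *The visits form a Poisson process.*

(W) *Time is divided into windows of equal length, with a uniformly random phase. Each window is attended independently with a fixed probability in $(0,1]$, at an independent uniform time within it.*

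Nothing further is assumed about $\mu$ or $\tau$. Write $\lambda_\pm=(1\pm\epsilon)\lambda$.

**Theorem 1.** *Every stationary visit process of rate $\lambda$ satisfies $q\le K(\lambda)$. Under (P) or (W), for every $0<\epsilon\le1/2$,*
$$\frac{1-\epsilon}2K(\lambda_-)+\frac{1+\epsilon}2K(\lambda_+)-4\log\frac1\epsilon-10\;\le\;q\;\le\;K(\lambda).\tag{4.1}$$

**Corollary 1.** *Assume (P) or (W), and let $0<\epsilon\le1/2$.*

(a) *If $\tau>0$ or $\ell>\lambda$, then $q$ is finite. If $\tau=0$ and $\ell<\lambda$, then $q=-\infty$.*

(b) *If $q'$ is the mean log-innovation variance under any stationary visit process of rate $\lambda_+$, then $q\ge q'-4\log(1/\epsilon)-10$.*

(c) *If $s(\lambda_+)>0$, then*
$$0\le K(\lambda)-q\le\frac\epsilon2\log\frac{s(\lambda_-)}{s(\lambda_+)}+4\log\frac1\epsilon+11.$$

*Proof of Theorem 1 and Corollary 1.* See Appendix B.

In (a), the measure of the spectral support takes the place of Szegő's log-integrability condition. In (b), the competing schedule may be tailored to the covariance. By (c), the gap is bounded whenever the level $s$ changes by a bounded factor between $\lambda/2$ and $3\lambda/2$. By (2.1), the lower bound in (4.1) also holds for $E\log\det\Sigma_L/(\lambda L)$ at every finite follow-up $L$.

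Next let $u$ be the variance of the measurement at a typical visit given all other measurements, past and future. This is the reciprocal of a diagonal element of the precision matrix, in the limit of long follow-up.

**Theorem 2.** *Under (P), for $0<\epsilon\le1/2$ and $c_\epsilon=\{12\log(3/\epsilon)+30\}/\epsilon$,*
$$\log s(\lambda_+)-c_\epsilon\le E^0\log u\le\log s(\lambda_-)+c_\epsilon.$$

*Proof.* See Appendix C.

## 5 Examples

Here $\tau=0$, and the visits follow (P) or (W) unless stated otherwise. We use two elementary bounds. Restricting the integral in (2.2) to a set $A$ of measure $\lambda$ gives
$$K(\lambda)\ge\lambda^{-1}\int_A\log(\lambda f).\tag{5.1}$$
For upper bounds we use
$$\log(1+x)\le\log^+x+\min(1,x),\qquad x\ge0.\tag{5.2}$$

### 5.1 Polynomial and exponential spectra

Suppose that $f(\omega)\asymp(1+|\omega|)^{-2\nu-1}$ with $\nu>0$, as in the Matérn family. Taking $A=[-\lambda/2,\lambda/2]$ in (5.1) and $s=\lambda^{-2\nu}$ in (2.2) gives $K(\lambda)=-2\nu\log\lambda+O(1)$ as $\lambda\to\infty$. Theorem 1 with $\epsilon=1/2$ then gives
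$$q=-2\nu\log\lambda+O(1).$$

Now let $f(\omega)=\exp(-|\omega|^\kappa)$ with $\kappa>0$. The same set $A$, and $s=\lambda f(\lambda/2)$, give $K(\lambda)=\log\lambda-(\lambda/2)^\kappa/(\kappa+1)+O(1)$. Theorem 1 with $\epsilon=\lambda^{-\kappa/2}$ yields
$$q=-\frac{(\lambda/2)^\kappa}{\kappa+1}+O(\log\lambda).$$

### 5.2 Flat spectra

Let $\mu$ have density $f=1_A$, where $A$ is any symmetric measurable set of finite measure $\ell$. Then $K(\ell)=\log\ell$. Whenever $\lambda_+\le\ell$,
$$\log\ell-4\log(1/\epsilon)-10\le q\le\log\ell,$$
whatever the shape of $A$.

A grid has no such property. Take $A=\bigcup_{|a|\le m}[a-\frac14,a+\frac14]$ with $m\ge1$, and $\lambda=1$. By (2.3) the unit grid has $q=-\infty$, while random visits have $q\ge\log\ell-13$.

**Proposition 5.1.** *If $\mu$ has density $1_{[-1/2,1/2]}$, $\tau=0$ and (P) holds with $14/15\le\lambda<1$, then $q\le\frac1{16}\log(1-\lambda)+1$.*

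*Proof.* See Appendix C.

Choose $\epsilon$ so that $\lambda_+=1$. Both values $K(\lambda_\pm)$ are then nonnegative. Hence the term $4\log(1/\epsilon)$ in (4.1) cannot be replaced by one that is $o\{\log(1/\epsilon)\}$.

## 6 Discussion

Theorem 1 shows that the log-innovation variance depends on the visit rate as well as on the response, and it quantifies that dependence. For Matérn responses without measurement error, multiplying a high visit rate by $r$ lowers its mean by $2\nu\log r$, up to a bounded term. A regression for log-innovation variances that pools subjects seen at very different rates should therefore include the rate as a covariate.

Our result is a two-sided bound rather than an identity, and its constants are not optimized. We have not settled the boundary case $\tau=0$, $\ell=\lambda$. The lower bound does not cover a fixed grid with randomly missing visits, because Jensen's formula needs a continuously distributed visit time. Nonstationary responses and outcome-dependent visits also lie outside the argument.

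## Appendix A. Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Fix the type. Let $M_{n,p}$ be the top-left $n\times p$ block of the corresponding infinite array. Put $\Phi(n,p)=E\log\det(M_{n,p}^*M_{n,p})$ for $n\ge p$, with $\Phi(n,0)=0$.

The determinant of $M_{p,p}$ is a signed sum of distinct monomials, so it is a nonzero trigonometric polynomial. The logarithm of the modulus of such a polynomial is integrable. Hence the Gram determinants below are almost surely positive, and all the expectations are finite.

*Step 1: a recursion.* Regress column $p+1$, denoted by $y$, on the first $p$ columns, using the first $r\ge p$ rows. Let $G_r=M_{r,p}^*M_{r,p}$, let $\beta_r$ be the least squares coefficient and let $S_r$ be the residual sum of squares. Let $d_{r+1}$ be the error in predicting $y_{r+1}$ with $\beta_r$. The Schur complement formula and the recursive residual identity give
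$$\det(M_{n,p+1}^*M_{n,p+1})=S_n\det G_n,\qquad S_{r+1}=S_r+|d_{r+1}|^2\frac{\det G_r}{\det G_{r+1}}.\tag{A.1}$$

For type I,
$$d_{r+1}=z_{r+1}^{a_{p+1}}-\sum_{j\le p}\beta_{r,j}z_{r+1}^{a_j},$$
where $\beta_r$ depends only on $z_1,\dots,z_r$. For type II, $y_i=z_{p+1}^{a_i}$ and $\beta_r$ is linear in $y_1,\dots,y_r$, so
$$d_{r+1}=z_{p+1}^{a_{r+1}}-\sum_{i\le r}c_iz_{p+1}^{a_i},$$
where the $c_i$ depend only on $z_1,\dots,z_p$.

In either case, given the other variables, $d_{r+1}$ is a power of one uniform variable times a monic polynomial in that variable. By Jensen's formula, the mean of $\log|P|$ on the unit circle is nonnegative for a monic polynomial $P$. Thus $E\log|d_{r+1}|\ge0$.

Let $1\le R\le n-p$. Keep only the last $R$ increments of $S_n$ in (A.1), and apply the arithmetic–geometric mean inequality. The determinant ratios telescope, giving
$$S_n\ge R\left(\frac{\det G_{n-R}}{\det G_n}\prod_{r=n-R}^{n-1}|d_{r+1}|^2\right)^{1/R}.$$
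Therefore
$$\Phi(n,p+1)\ge\log R+\Big(1-\frac1R\Big)\Phi(n,p)+\frac1R\Phi(n-R,p).\tag{A.2}$$

*Step 2: solving the recursion.* Put
$$\psi_p(x)=\sum_{j=1}^p\log\frac{x^2}{2e(x+j)}.$$
We show by induction on $p$ that $\Phi(n,p)\ge\psi_p(n-p+1)$ for all $n\ge p$. This implies the proposition, because $n-p+1+j\le n+1$. The case $p=0$ is trivial.

For the inductive step let $x=n-p\ge1$ and
$$R=\left\lceil\frac{x^2}{2(x+p+1)}\right\rceil.$$
Then $1\le R\le x$ and $R-1\le x/2$. Let $\Delta$ equal $1$ with probability $1-1/R$, and $1-R$ with probability $1/R$. Then $E\Delta=0$, $E\Delta^2=R-1$ and $\Delta\ge-x/2$. By (A.2) and the induction hypothesis,
$$\Phi(n,p+1)\ge\log R+E\psi_p(x+\Delta).$$

Concavity gives $E\log(x+\Delta+j)\le\log(x+j)$. Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, we also have $E\log(x+\Delta)\ge\log x-(R-1)/x^2$. Hence
$$E\psi_p(x+\Delta)\ge\psi_p(x)-\frac{2p(R-1)}{x^2}\ge\psi_p(x)-1.$$
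Finally, $\log R-1\ge\log[x^2/\{2e(x+p+1)\}]$. Thus $\Phi(n,p+1)\ge\psi_{p+1}(x)$, as required. ∎

**Proof of Proposition 3.2.** Put $N=k+g$, and let $b_1\ge b_2\ge\cdots$ be the numbers $\log^+(w_a/\theta)$ in decreasing order. The map $w\mapsto E\log\det\Gamma^w$ is increasing and concave.

We first reduce to the case where $w$ has exactly $N$ nonzero entries, equal to $\theta e^{b_1},\dots,\theta e^{b_N}$. If at least $N$ weights are at least $\theta$, keep the largest $N$. Otherwise let $n_0<N$ be the number of such weights. On the remaining indices choose a finitely supported vector $\pi$ with $0\le\pi_a\le w_a/\theta$ and $\sum\pi_a=N-n_0$. This vector is a convex combination of indicators of sets of size $N-n_0$. Hence $w$ dominates a convex combination of vectors of the required form, and the reduction follows.

Let $A$ be the support of $w$, and let $A_1\subset A$ index its $k-g$ largest entries. Write $F$ for the $k\times N$ matrix $(z_i^a)_{a\in A}$, and $F_C$ for its columns in $C$. In the Cauchy–Binet expansion of $\det\Gamma^w$, keep only the sets containing $A_1$. This gives
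$$\det\Gamma^w\ge\theta^ke^{B(k-g)+gb_N}\,\Xi,\qquad\Xi=\sum_{A_1\subset C\subset A,\ |C|=k}|\det F_C|^2.$$

Let the columns of $V$ and $U$ be orthonormal bases of the range of $F_{A_1}$ and of its orthogonal complement. Block triangularization and a second use of Cauchy–Binet give
$$\Xi=\det(F_{A_1}^*F_{A_1})\det(U^*FF^*U).$$
By Fischer's inequality, $\det(FF^*)\le\det(U^*FF^*U)\det(V^*FF^*V)$. Since $\operatorname{tr}FF^*=kN$, the last factor is at most $\{kN/(k-g)\}^{k-g}$. Now apply Proposition 3.1 to $F_{A_1}$, which is of type I, and to the transpose of $F$, which is of type II. We obtain $E\log\Xi\ge c(k,g)$.

It remains to compare the sums of the $b_i$. Let $I_1,I_2,I_3$ be their sums over the three consecutive blocks of length $2g$ in $(k-3g,k+3g]$. Then $I_2\le I_1$ and $I_3\le2gb_N$, so
$$\tfrac12\{B(k-3g)+B(k+3g)\}=B(k-3g)+\tfrac12(I_1+I_2+I_3)\le B(k-g)+gb_N.\qquad∎$$

## Appendix B. Proof of Theorem 1 and Corollary 1

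Multiplying $\mu$ and $\tau^2$ by a constant adds the same amount to $q$, $K$, $\log s$ and $E^0\log u$. We therefore assume, here and in Appendix C, that $\gamma(0)+\tau^2\le1$. The logarithm of every conditional variance is then nonpositive. Let $N_L$ be the number of visits in $[0,L]$.

**The upper bound.** Fix $s>\tau^2$. Put $\chi_t(\omega)=e^{2\pi i\omega t}$ and $T=\sum_{t_j\in[0,L]}\chi_{t_j}\otimes\chi_{t_j}$, an operator on $L^2(\mu)$. Its nonzero eigenvalues are those of the matrix $\{\gamma(t_i-t_j)\}$. Therefore
$$\log\det\Sigma_L\le N_L\log s+\log\det(I+T/s).$$
The function $\log\det(I+\cdot)$ is concave on positive trace class operators. Also $ET=\lambda\int_0^L\chi_t\otimes\chi_t\,dt$ has the same nonzero eigenvalues as $\lambda\gamma_L$, where $\gamma_L$ is the covariance operator of $X$ on $L^2[0,L]$. So (2.1) gives
$$\lambda Lq\le\lambda L\log s+\log\det(I+\lambda\gamma_L/s).$$

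For $v\in[0,1]$, the functions $L^{-1/2}e^{2\pi i(a+v)t/L}$, $a\in\mathbb Z$, form an orthonormal basis. In this basis $\gamma_L$ has diagonal entries $(\mu*J_L)\{(a+v)/L\}$, where $J_L(\omega)=\sin^2(\pi L\omega)/(\pi^2L\omega^2)$ is the Fejér kernel. Apply Hadamard's inequality and average over $v$. With $c=\lambda/s$,
$$L^{-1}\log\det(I+c\gamma_L)\le\int\log(1+c\,\mu*J_L)\le\int\log(1+c\,f*J_L)+\int\log(1+c\,\mu_s*J_L).$$

The first integral on the right tends to $\int\log(1+cf)$, because $f*J_L\to f$ in $L^1$. For the second, take an open set $O$ of measure at most $\delta$ that carries $\mu_s$. By Jensen's inequality the integral over $O$ is at most $\delta\log\{1+c\mu_s(\mathbb R)/\delta\}$. The integral over its complement is at most $c\int_{O^c}\mu_s*J_L$, which tends to zero. Letting $L\to\infty$ and then $\delta\to0$ proves $q\le K(\lambda)$.

**The lower bound.** Denote the left side of (4.1) by $\beta$. In Steps 1 and 2, assume that $\tau=0$ and $\mu_s=0$. We may also assume $\ell\ge\lambda_+$, since otherwise $\beta=-\infty$.

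*Step 1: a fixed number of uniform visits.* Let $\Sigma$ be the covariance matrix at $k$ independent uniform times in $[0,L]$. We show that
$$\liminf k^{-1}E\log\det\Sigma\ge\beta\qquad\text{whenever }L\to\infty,\ k/L\to\lambda.\tag{B.1}$$

By continuity there is $\theta>0$ with $\int\min(1,f/\theta)=(1+\epsilon/2)\lambda$. Put $b=\log^+(f/\theta)$, which is integrable. Let $f^*$ be the decreasing rearrangement of $f$, and define
$$\mathcal B(x)=\int_0^x\log^+(f^*/\theta)=\sup_{|A|<x}\int_Ab.$$

For $v\in[0,1]$ let $w_a(v)=L^{-1}f\{(a+v)/L\}$. Then
$$\gamma(t)=\int_0^1\sum_aw_a(v)e^{2\pi i(a+v)t/L}\,dv.$$
Thus $\Sigma=\int_0^1\Sigma^{(v)}dv$, where $\Sigma^{(v)}$ is unitarily equivalent to $\Gamma^{w(v)}$ with $z_j=e^{2\pi it_j/L}$. For any $O_L\subset[0,1]$ of positive measure, monotonicity and concavity give
$$\log\det\Sigma\ge k\log|O_L|+\frac1{|O_L|}\int_{O_L}\log\det\Gamma^{w(v)}\,dv.\tag{B.2}$$

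For every integrable $\phi$, the sum $L^{-1}\sum_a\phi\{(a+v)/L\}$ tends to $\int\phi$ in $L^1(dv)$. This is clear for continuous $\phi$ of compact support. It extends by density, since the map from $\phi$ to the sum has $L^1$ norm at most one.

Let $g=\lfloor\epsilon k/3\rfloor$ and fix $\delta>0$. Choose sets $A_\pm$ with $|A_\pm|<\lambda_\pm$ and $\int_{A_\pm}b>\mathcal B(\lambda_\pm)-\delta$. Apply the preceding convergence to $f$, $\min(1,f/\theta)$, $1_{A_\pm}$ and $b1_{A_\pm}$. Since $(k+g)/L\to(1+\epsilon/3)\lambda$ and $(k\pm3g)/L\to\lambda_\pm$, there are sets $O_L$ with $|O_L|\to1$ on which
$$\sum_aw_a\le2,\qquad\sum_a\min\Big(1,\frac{w_a}{\theta/L}\Big)>k+g,\qquad B(k\pm3g)\ge L\{\mathcal B(\lambda_\pm)-2\delta\}.$$
Here $B$ is computed at the level $\theta/L$.

With $\eta=\epsilon/3\le1/6$,
$$\frac{c(k,g)}k-\log k\to(2-\eta)\log\frac{\eta^2}{2e(1+\eta)}+(1-\eta)\log(1-\eta).$$
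This limit is at least $4\log\eta-2\log(2e)-3\eta$, which exceeds $-4\log(1/\epsilon)-8.3$. Insert Proposition 3.2, at level $\theta/L$, into (B.2). Letting $L\to\infty$ and then $\delta\to0$ gives
$$\liminf\frac{E\log\det\Sigma}k\ge\log(\lambda\theta)+\frac{\mathcal B(\lambda_-)+\mathcal B(\lambda_+)}{2\lambda}-4\log\frac1\epsilon-8.3.\tag{B.3}$$

To compare this with $K$, let $y=\max\{\theta,f^*(x)\}$, so that $\mathcal B(x)=x\log(y/\theta)+\int\log^+(f/y)$. Taking $s=xy$ in (2.2) and using (5.2),
$$H(x)\le x\log(x\theta)+\mathcal B(x)+(1+\epsilon/2)\lambda.$$
Average this over $x=\lambda_\pm$, using $\log(1\pm\epsilon)\le\pm\epsilon$. The result is
$$\frac{H(\lambda_-)+H(\lambda_+)}{2\lambda}\le\log(\lambda\theta)+\frac{\mathcal B(\lambda_-)+\mathcal B(\lambda_+)}{2\lambda}+\epsilon^2+1+\frac\epsilon2.$$
The last three terms total at most $1.5$. With (B.3), this proves (B.1).

*Step 2: Poisson visits.* Let $\mathcal G$ be the event $|N_L-\lambda L|\le L^{2/3}$. Given $N_L$, the visits are independent and uniform. The bound (B.1) holds uniformly over the counts allowed by $\mathcal G$, because it holds along every sequence with $k/L\to\lambda$. For any $C>0$, Campbell's formula gives
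$$\begin{aligned}\lambda\int_0^LE^0\min(C,-\log\sigma^2_{(t)})\,dt&=E\sum_j\min(C,-\log\sigma_j^2)\\&\le E(-\log\det\Sigma_L;\mathcal G)+C\,E(N_L;\mathcal G^c)\\&\le-\beta\lambda L+o(L).\end{aligned}$$
Divide by $\lambda L$, let $L\to\infty$, and then let $C\to\infty$. This gives $q\ge\beta$.

*Step 3: singular spectrum and measurement error.* Removing $\mu_s$ decreases $\Sigma_L$ in the positive semidefinite order and leaves $K$ unchanged. So we may take $\mu_s=0$.

If $\tau>0$, consider the error-free model with spectral density $f_m=f+\tau^2(2m)^{-1}1_{[-m,m]}$, and give its quantities the index $m$. Its covariance matrix at distinct times tends to that of the original model as $m\to\infty$. By Fatou's lemma and the infimum in (2.1), $q\ge\limsup q_m$.

Fix $x<2m$. For $f_m$, the derivative with respect to $\log s$ of the expression in (2.2) is
$$1-\int\frac{f_m}{s+xf_m}\le1-\frac{\tau^2}{s+x\tau^2/(2m)}.$$
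This is negative for $s<\tau^2\{1-x/(2m)\}$, so only larger $s$ matter. For such $s$, put $s'=s/\{1-x/(2m)\}\ge\tau^2$ and use $f_m/s\ge f/s'$. We obtain
$$K_m(x)\ge K(x)+\log\{1-x/(2m)\}.$$
Applying Step 2 to $f_m$ and letting $m\to\infty$ proves (4.1) under (P).

*Step 4: visits in windows.* Condition on the phase. The windows split $[0,L]$ into finitely many intervals $I$. Independently, each contains a Bernoulli number of uniform visits, with mean $\lambda|I|$.

Given the visits outside $I$, let $\varphi(n)$ be the expected log-determinant with $n$ independent uniform visits in $I$. Then $\varphi(n+1)=\varphi(n)+\delta_n$, where $\delta_n$ is an expected log conditional variance. Further conditioning reduces variance, so $0\ge\delta_0\ge\delta_1\ge\cdots$. Hence $\varphi(n)\le\varphi(0)+n\delta_0$, with equality for $n=0,1$.

Replacing the Bernoulli count by a Poisson count with the same mean therefore cannot increase $E\log\det\Sigma_L$. Make this replacement in each interval in turn. By (2.1), the value of $q$ under (W) is at least its value under (P). ∎

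**Proof of Corollary 1.** Part (a) follows from (4.1), with $\epsilon$ small, and the properties of $K$ in Section 2. Part (b) follows from $K(\lambda_-)\ge K(\lambda_+)\ge q'$.

For (c), let $x'<x$. Substituting $s(x)$ in the definition of $H(x')$ gives
$$H(x)-H(x')\ge(x-x')\log s(x)\qquad\text{if }s(x)>0.\tag{B.4}$$
Next substitute $s(x')$ in the definition of $H(x)$. Concavity of the logarithm and $\int f/\{s(x')+x'f\}\le1$ give
$$H(x)-H(x')\le(x-x')\{\log s(x')+1\}\qquad\text{if }s(x')>0.\tag{B.5}$$
Thus $H(\lambda)-\{H(\lambda_-)+H(\lambda_+)\}/2$ is at most $(\epsilon\lambda/2)[1+\log\{s(\lambda_-)/s(\lambda_+)\}]$. Part (c) now follows from (4.1). ∎

## Appendix C. Proofs of Theorem 2 and Proposition 5.1

For Poisson visits of rate $x$, write $Q(x)=xq$ and $h(x)=E^0\log u$. By Slivnyak's theorem, $u$ is distributed as the variance of a measurement at time zero given the measurements at all the Poisson visits. In particular, $h$ is nonincreasing. We first show that
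$$Q(\lambda)=\int_0^\lambda h(x)\,dx.\tag{C.1}$$
Identities of this kind are familiar in information theory; see Gorle and Weissman (2026) for finite-state processes.

Give each visit an independent uniform mark in $(0,\lambda)$, and factor $\det\Sigma_L$ into conditional variances in the order of the marks. The Mecke formula (Last and Penrose, 2017) gives
$$L^{-1}E\log\det\Sigma_L=\int_0^\lambda h_L(x)\,dx,\qquad h_L(x)=\frac1L\int_0^LE\log u_{x,L}(t)\,dt.$$
Here $u_{x,L}(t)$ is the variance of a measurement at $t$ given those at Poisson visits of rate $x$ in $[0,L]$. We have $h\le h_L\le0$. Also $h_L(x)\to h(x)$, since the variance given the visits within distance $r$ decreases to $u$ as $r\to\infty$. Fatou's lemma and (2.1) prove (C.1).

**Proof of Theorem 2.** Put $\delta=\epsilon\lambda/2$. For the lower bound we may assume $s(\lambda_+)>0$. Apply Theorem 1 at rate $\lambda+\delta$, with neighbouring rates $\lambda$ and $\lambda_+$. The relative spacing $\delta/(\lambda+\delta)$ lies in $[\epsilon/3,1/2]$. Using (C.1), $Q(\lambda)\le H(\lambda)$ and (B.4),
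$$\begin{aligned}\delta h(\lambda)\ge Q(\lambda+\delta)-Q(\lambda)&\ge\tfrac12\{H(\lambda_+)-H(\lambda)\}-(\lambda+\delta)\{4\log(3/\epsilon)+10\}\\&\ge\delta\{\log s(\lambda_+)-c_\epsilon\}.\end{aligned}$$

For the upper bound we may assume $h(\lambda)>-\infty$. Then $H(\lambda)\ge Q(\lambda)\ge\lambda h(\lambda)>-\infty$, which forces $s(\lambda_-)>0$. Apply Theorem 1 at rate $\lambda-\delta$, with neighbouring rates $\lambda_-$ and $\lambda$. The relative spacing lies in $[\epsilon/2,1/3]$. By (B.5),
$$\begin{aligned}\delta h(\lambda)\le Q(\lambda)-Q(\lambda-\delta)&\le\tfrac12\{H(\lambda)-H(\lambda_-)\}+\lambda\{4\log(2/\epsilon)+10\}\\&\le\delta\{\log s(\lambda_-)+c_\epsilon\}.\qquad∎\end{aligned}$$

**Proof of Proposition 5.1.** Take Poisson visits of rate $x\in[14/15,1)$. Here $u$ is the supremum of $|P(0)|^2$ over functions
$$P(z)=\int_{-1/2}^{1/2}e^{2\pi i\omega z}\phi(\omega)\,d\omega,\qquad\|\phi\|_2\le1,$$
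that vanish at the visits. These satisfy $|P(z)|\le e^{\pi|\operatorname{Im}z|}$. Jensen's formula on the disc of radius $r$ gives
$$\log|P(0)|\le2r-\sum_{|t_j|<r}\log(r/|t_j|).$$

The sum has $n$th cumulant $2xr\,n!$. Write it as $2xr+Z$, so that $EZ=0$, $EZ^2=v=4xr$ and $EZ^4=3v^2+12v$. Choose $r=x/\{64(1-x)^2\}$. Then $v\ge12$, and Hölder's inequality gives
$$EZ^+=\tfrac12E|Z|\ge\frac{v^{3/2}}{2(EZ^4)^{1/2}}\ge\frac{\sqrt v}4=\frac x{16(1-x)}.$$
Since also $u\le1$, we have $\log u\le2\{2(1-x)r-Z^+\}$. Therefore $h(x)\le-x/\{16(1-x)\}$. By (C.1) and $h\le0$,
$$q\le\lambda q\le-\frac1{16}\int_{14/15}^\lambda\frac x{1-x}\,dx\le\frac1{16}\log(1-\lambda)+1.\qquad∎$$

## References

Bertolini, S., Florit-Simon, E., Liehr, L. and Taylor, M. A. (2026). Universal completeness of exponentials. arXiv:2609.20805.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. R. Statist. Soc. B*, **37**, 149–192.

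Ghosh, S. (2015). Determinantal processes and completeness of random exponentials: the critical case. *Probab. Theory Relat. Fields*, **163**, 643–665.

Gorle, A. and Weissman, T. (2026). Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737.

Herman, M. R. (1983). Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, **58**, 453–502.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Mahler, K. (1960). An application of Jensen's formula to polynomials. *Mathematika*, **7**, 98–100.

Pan, J., Ye, H. and Li, R. (2009). Nonparametric regression of covariance structures in longitudinal studies. MIMS EPrint 2009.46, University of Manchester.

Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. *Biometrika*, **86**, 677–690.

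Pourahmadi, M. (2001). *Foundations of Time Series Analysis and Prediction Theory*. Wiley.

Ryan, Ø. and Debbah, M. (2009). Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inform. Theory*, **55**, 3115–3147.

Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, **54**, 2376–2382.

Seip, K. and Ulanovskii, A. M. (1997). The Beurling–Malliavin density of a random sequence. *Proc. Amer. Math. Soc.*, **125**, 1745–1749.

Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.*, **8**, 225–248.

Shewry, M. C. and Wynn, H. P. (1987). Maximum entropy sampling. *J. Appl. Statist.*, **14**, 165–170.

Sollich, P. (1999). Learning curves for Gaussian processes. *Adv. Neural Inform. Process. Syst.*, **11**, 344–350.

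Tucci, G. H. and Whiting, P. A. (2014). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *J. Theoret. Probab.*, **27**, 826–862.

Tulino, A. M., Verdú, S., Caire, G. and Shamai, S. (2007). Capacity of the Gaussian erasure channel. Preprint.
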